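# A SUPERLINEAR LOWER BOUND FOR SOLVING SPARSE SYSTEMS OF MONOTONE INCLUSIONS TO HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider systems of $m$ coupled equations $B_v(x)=0$ whose operators are Lipschitz continuous and jointly strongly monotone, and in which each $B_v$ depends on at most four blocks of variables. We allow the condition number and the inverse accuracy to be $\exp((\log m)^C)$. We prove that every randomized method then needs $m^{1+c}$ evaluations of the individual operators when the blocks may have dimension $(\log m)^3$, and $m\exp(c\sqrt{\log m})$ evaluations when they may have dimension $724$. Here $c,C>0$ are absolute constants. The hard systems are optimality conditions for sums of local convex functions, which a known method minimizes with $m(\log m)^{O(1)}$ queries to the summands. Thus this nearly linear complexity does not extend to systems accessed through their equations.

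*2020 Mathematics Subject Classification*: 47H05, 65K05, 68Q17, 90C25.

*Key words and phrases*: Coupled systems, Monotone inclusion, Operator splitting, Oracle complexity, Randomized lower bound.

## 1. Introduction and Problem Formulation

Splitting methods for coupled monotone inclusions are designed to access each operator of a system separately. Following Attouch, Briceño-Arias and Combettes [1], Boţ, Csetnek and Nagy [2] gave such a method for

$$0\in L_v^*(A_v\,\square\,C_v)(L_vx_v)+B_v(x_1,\dots,x_m),\qquad v=1,\dots,m. \tag{1.1}$$

The coupling operators $B_v$ are Lipschitz continuous and are evaluated explicitly. They are only assumed to be *jointly* monotone:

$$\sum_{v=1}^m\langle x_v-y_v,\,B_v(x)-B_v(y)\rangle\ge0 .$$

As observed in [2, Remark 4.4], this differs from the model of Combettes [3], where the coupling is assembled from pieces which are monotone one by one.

In network problems each $B_v$ reads only a few low-dimensional variables, and one would like to evaluate it only a few times. First-order methods, including block methods such as [4], have bounds which are polynomial in the condition number or in the inverse accuracy. Cutting-plane methods [12, 13] depend only logarithmically on these quantities, but their bound for each operator grows linearly with $m$.

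For sums of convex functions both drawbacks can be avoided. Dong, Jiang, Lee, Padmanabhan and Ye [5] showed that, if the $i$-th summand depends on $d_i$ variables, then $\sum_i d_i$ queries to the summands suffice, up to a logarithmic factor. A weighted version appears in [7]. This raises the question whether sparse systems of type (1.1) can also be solved with a nearly linear number of evaluations. We show that they cannot, already in the following special case.

**Problem 1.1.** Let $m,d\ge1$ be integers and $\kappa\ge1$. Consider a graph on $\{1,\dots,m\}$ of maximal degree at most three and Euclidean spaces $\mathcal H_v$ of dimension at most $d$. For every vertex $v$ and every edge $e=vv'$, let $f_v:\mathcal H_v\to\mathbb R$ and $f_e:\mathcal H_v\times\mathcal H_{v'}\to\mathbb R$ be convex. Their gradients are $\kappa$-Lipschitz continuous and have norm at most $\kappa$ at the origin. Assume that

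$$F(x)=\sum_v f_v(x_v)+\sum_{e=vv'}f_e(x_v,x_{v'})$$

is $1$-strongly convex, and set $B_v=\nabla_{x_v}F$. Assume also that the solution $\bar x$ of

$$B_1(\bar x)=0,\ \dots,\ B_m(\bar x)=0 \tag{1.2}$$

satisfies $\|\bar x\|\le1$. The problem is to find $\hat x$ with $\|\hat x-\bar x\|\le1/\kappa$.

The system (1.2) is (1.1) with $A_v=0$, $C_v^{-1}=0$ and $L_v=\mathrm{Id}$. A *method* knows the graph, the spaces and $\kappa$. In one *evaluation* it chooses any $v$ and any $x$ and receives $B_v(x)$. Its choices and its output are Borel functions of a random seed and of the previous answers. Computation, memory and communication are unrestricted.

For $\kappa=\exp((\log m)^C)$ we prove the lower bound $m^{1+c}$ when $d\ge(\log m)^3$, and the lower bound $m\exp(c\sqrt{\log m})$ when $d\ge724$. The lower bound obtained from independent subproblems [5, Theorem 1.3] is only $m(\log m)^{O(1)}$ at these parameter values, and we know of no earlier one of larger order.

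The proof hides a chain of convex terms, each pointing to the next, as is customary in oracle lower bounds [13, 14]. We add random functions which cancel along the edges of the graph, a device used for privacy by Gade and Vaidya [6]. The main work is to design a network in which each further link of the chain stays hidden until a large part of the network has been evaluated again. For this we prove a stable real version of the expander construction of Kalev and Ta-Shma [9], which builds on [8]. The underlying obstruction is related to switching components in discrete tomography [11].

Section 2 contains two auxiliary results. In Section 3 we state the main theorem and construct the hard systems, and in Section 4 we complete the proof. Section 5 draws the consequences for convex minimization.

## 2. Notations and Preliminaries

We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$. Norms of vectors are Euclidean. By $\|\alpha\|_{C^\nu}$ we denote the largest supremum norm of a partial derivative of $\alpha$ of order at most $\nu$. The *jet* of a function at a point consists of its value and its gradient there. The *$r$-components* of a finite set are the connected components obtained by joining points at distance at most $r$.

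A quantity is called *moderate* if, for large $m$, it is at most $\exp((\log m)^C)$ with an absolute constant $C$. All block dimensions and orders of differentiation below are $O((\log m)^3)$. Hence moderate $C^\nu$ bounds are preserved by products of two functions, by sums with moderately many terms, and by composition with linear maps of moderate norm.

*Smoothing at radius $r$* means convolution with the density of a sum of $\nu+2$ independent uniform vectors on a centered cube, scaled so that its support lies in the ball of radius $r$. If $1/r$ is moderate, smoothing turns a moderate supremum norm into a moderate $C^\nu$ norm.

The first lemma is an adaptive form of the standard estimate for Gaussian shifts.

**Lemma 2.1.** *Let $\zeta$ be a sequence of independent standard normal variables. A deterministic method makes a fixed number of adaptive queries. In a first experiment a query $q$ is answered by $\langle a(q),\zeta\rangle+b(q)$, where $a(q)\in\ell^2$. In a second experiment $s(q)$ is added to this answer. Assume that $a,b,s$ are Borel maps. Let $\mathcal B$ be the event that no $\eta\in\ell^2$ with $\|\eta\|\le\gamma$ satisfies $\langle a(q),\eta\rangle=s(q)$ for all queries made. Then the total variation distance between the two transcripts is at most $\mathbb P_1(\mathcal B)+\gamma/2$.*

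*Proof.* Stop just before answering the first query for which such an $\eta$ ceases to exist. Until then, let $\eta_k$ be the solution of least norm for the first $k$ queries, with $\eta_0=0$. Let $a_k'$ be the component of $a(q_k)$ orthogonal to $a(q_1),\dots,a(q_{k-1})$. Then $\eta_k-\eta_{k-1}$ is a multiple of $a_k'$, so $\sum_k\|\eta_k-\eta_{k-1}\|^2\le\gamma^2$.

Given the past, the $k$-th answer is normal with variance $\|a_k'\|^2$ in both experiments. The two means differ by $\langle a_k',\eta_k-\eta_{k-1}\rangle$. By the chain rule, the relative entropy of the stopped transcripts is at most $\gamma^2/2$. Pinsker's inequality bounds their distance by $\gamma/2$. Removing the stopping adds at most $\mathbb P_1(\mathcal B)$. ∎

Vector answers are covered by revealing their coordinates one after another.

The second lemma provides linear maps which reduce the dimension by a factor $b$ and yet mostly keep the points of any small set apart.

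**Lemma 2.2.** *Let $N,T\ge2$ and $\rho\ge1$. In each of the two cases below there is a number $K\ge1$, independent of $\rho$, such that the maps $J_u:\mathbb R^{bD}\to\mathbb R^D$, $u\in[T]$, have norm at most $K$ and the following property. For every set $S$ of at most $N$ points of norm at most $2\rho$ and every $\Delta\in\,]0,1]$, there are sets $G(z)\subseteq[T]$, $z\in S$, such that*

$$\|z-z'\|\ge\Delta,\quad u\in G(z)\cap G(z')\quad\Longrightarrow\quad\|J_u(z-z')\|\ge\Delta/K. \tag{2.1}$$

(i) *Let $b=s\ge2$, $D=s^2$ and $2^s>Ns^4$. Identify $\mathbb R^{bD}$ with the polynomials of degree less than $s^3$, and let $J_uf=(f^{(i)}(u))_{0\le i<s^2}$. Then $\log K\le s^{O(1)}\log T$, and each $G(z)$ omits at most $s^7\log_2(16\rho/\Delta)$ indices.*

(ii) *Let $b=2$ and $J_u(y,y')=y+uy'$. Then $K=5T$, and each $G(z)$ omits at most $N$ indices.*

*Proof.* (i) Put $n=s^3$. We write $\lesssim$ for inequalities up to a factor $T^{s^{O(1)}}$. Let $H$ be a sufficiently large number of this form; the implied factors do not depend on $H$. Put

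$$h_0=H^{-3n^2},\qquad \eta=h_0^{ns+s^2}/H.$$

We first let $S$ lie in the unit ball. We construct sets $G(f)$, each omitting at most $s^7$ indices, such that

$$\|f-g\|\ge1/(2N),\quad u\in G(f)\cap G(g)\quad\Longrightarrow\quad\|J_u(f-g)\|\ge\eta. \tag{2.2}$$

As in [9], we interpolate a differential equation. There is a nonzero polynomial $\Phi$ in $s$ variables, affine in each of them, such that

$$\Phi(f,f',\dots,f^{(s-1)})\equiv0\qquad(f\in S).$$

Indeed, this imposes at most $Nsn<2^s$ linear conditions. Normalize the largest coefficient of $\Phi$ to have modulus one.

For $A\subseteq\{0,\dots,s-1\}$ put $c_A^f=(\partial_A\Phi)(f,\dots,f^{(s-1)})$, a polynomial of degree less than $sn$. The *type* of $A$ is $(|A|,\sum_{i\in A}i)$. There are at most $n$ types. Let $M^f_\tau$ be the maximum of $|c^f_A(t)|$ over $t\in[0,T+1]$ and all $A$ of type $\tau$, and fix a maximizing set $A^f_\tau$. We have $M^f_{(0,0)}=0$. Taylor's formula for $\Phi$ gives $\max_\tau M^f_\tau\gtrsim1$.

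Let $G(f)$ consist of those $u$ for which

$$|c^f_{A^f_\tau}(u)|\ge\frac{M_\tau^f}{2sn(T+1)^{sn}}\qquad\text{for every type }\tau.$$

By Lagrange interpolation each type excludes fewer than $sn$ indices. In total at most $s^7$ are excluded.

Suppose that (2.2) fails for $f,g,u$. Since $u\in G(g)$, we have

$$M^g_\tau\lesssim M^f_\tau+\eta\qquad\text{for every }\tau. \tag{2.3}$$

Write $(g-f)(u+h)=\sum_l d_lh^l$ and $r(h)=\max_l|d_l|h^l$. Then $\max_l|d_l|\gtrsim1$, while $|d_l|<\eta$ for $l<s^2$. Thus on $[h_0,1/H]$ we have $h^n\lesssim r(h)\le1$, and the maximum defining $r(h)$ is attained only at indices $l\ge s^2$. For $\tau=(k,w)$ put

$$V_\tau(h)=M^f_\tau\, r(h)^kh^{-w}.$$

Consider the logarithm of the ratio of two nonzero $V_\tau$ of different types, as a function of $\log h$. It is monotone with slope of modulus at least one, because $l\ge s^2$ and $0\le w\le s(s-1)/2$. The same holds for the ratio of two nonzero terms $|d_l|h^l$. There are at most $n^2$ such pairs, and each ratio lies in $[1/H,H]$ on an interval of $\log h$ of length at most $2\log H$. We can therefore fix $h\in[h_0,1/H]$ for which none of the ratios lies in $[1/H,H]$.

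One Taylor term of $g-f$ now dominates. Hence the numbers $Z_i=(g-f)^{(i)}(u+h)$, $i<s$, satisfy

$$rh^{-i}\lesssim|Z_i|\lesssim rh^{-i}.$$

Let $\tau=(k,w)$ maximize $V_\tau$. Then $k\ge1$ and $V_\tau\gtrsim h^{ns}$. Take $i\in A:=A^f_\tau$ and let $A'=A\setminus\{i\}$, which has type $\tau'=(k-1,w-i)$. Taylor's formula gives

$$c^g_{A'}(u+h)=\sum_{A''\supseteq A'}c^f_{A''}(u+h)\prod_{l\in A''\setminus A'}Z_l .$$

Multiply this identity by $r^{k-1}h^{-(w-i)}$. The term $A''=A$ has modulus $\gtrsim V_\tau$, since $u\in G(f)$ and $h\le1/H$. No other superset of $A'$ has type $\tau$, so the remaining terms contribute $\lesssim V_\tau/H$. Using (2.3), we obtain

$$V_\tau\lesssim M^g_{\tau'}\,r^{k-1}h^{-(w-i)}\lesssim V_{\tau'}+\eta h^{-s^2}\lesssim V_\tau/H .$$

This is impossible for large $H$, which proves (2.2).

For general $S$, consider the scales $t=2^l\Delta$ with $0\le l\le\lceil\log_2(4\rho/\Delta)\rceil$. Translate each $t$-component of $S$ so that it contains the origin, divide it by $Nt$, and apply (2.2). Let $G(z)$ be the intersection of the resulting sets over all scales. Every distance in $[\Delta,4\rho]$ belongs to one of the intervals $]t/2,t]$. Thus (2.1) holds with $K=\max\{1/\eta,\max_u\|J_u\|\}$.

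(ii) If $\|y+uy'\|<t$ for two different $u\in[T]$, then $\|y'\|<2t$ and $\|y\|<(2T+1)t$. Hence $\|(y,y')\|<5Tt$. Each pair $z,z'$ therefore violates the conclusion of (2.1) for at most one $u$, which we remove from $G(z)$. ∎

## 3. The Lower Bound and the Hard Systems

The main result of the paper is the following.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $m$ and $\kappa=\exp((\log m)^C)$. Suppose that a method makes at most $n$ evaluations and solves every instance of Problem 1.1 with probability at least $1/2$.*

(i) *If $d\ge(\log m)^3$, then $n\ge m^{1+c}$.*

(ii) *If $d\ge724$, then $n\ge m\exp(c\sqrt{\log m})$.*

Both assertions follow from one random construction, which uses the corresponding case of Lemma 2.2.

### 3.1. Parameters

Let $c_0>0$ be a small absolute constant. Choose a prime $p\in[p_0,2p_0]$, where $p_0=m^{c_0}$ in case (i) and $p_0=\exp(c_0\sqrt{\log m})$ in case (ii). Put

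$$R=\lfloor p^{1/8}\rfloor,\qquad N=p^{50},\qquad\vartheta=\frac1{12R},\qquad\delta=\frac{\vartheta}{mp^4}.$$

In case (i) let $s=\lceil60\log_2p\rceil$, $b=s$, $D=s^2$ and $T=s^{C_1+1}$, with an integer $C_1$ fixed below. In case (ii) let $b=2$, $D=362$ and $T=1200N$. In both cases $b$ divides $T$, and $bD\le d$ if $c_0$ is small.

Take $J_u$ and $K$ from Lemma 2.2, and let $\nu=bD+4$. Let $L$ be the least integer with $b^L\ge p^3$, and put

$$M=b^L,\quad Q=RM,\quad\rho=2p(bK)^L,\quad\Theta=100QK^2,\quad P=\Big\lfloor\frac{m}{(L+2)T^L}\Big\rfloor .$$

Let $k_0$ be the least integer with $\Theta^{1-k_0}\le\delta$, and let $k_*=k_0+\lceil3L\log N\rceil$. We need the following property:

$$\text{for }\Delta\ge\Theta^{-k_*},\text{ each set }G(z)\text{ in Lemma 2.2 omits at most }T/1200\text{ indices}. \tag{3.1}$$

This is immediate in case (ii). In case (i), whatever the constants $C_1$ and $c_0$, we have $L,\log N,\log T\le s$ and $\log m\le s^2$ for large $m$. Hence $\log\rho$, $\log\Theta$ and $k_*$ are bounded by powers of $s$ with absolute exponents. The number of omitted indices is therefore at most $s^{C_1}$ for a suitable absolute $C_1$, and (3.1) follows.

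Finally, $T^L\le p^{4C_1+4}$ in case (i) and $T^L=\exp(O(\log^2p))$ in case (ii). We fix $c_0$ so small that, for large $m$,

$$M\le p^4,\qquad Q\le p^5,\qquad P\ge p^{50}. \tag{3.2}$$

All these parameters, as well as $1/\delta$ and $\Theta^{k_*}$, are moderate.

### 3.2. The hidden chain

Let $I$ be the set of polynomials of degree at most $44$ over $\mathbb F_p$. Its $p^{45}$ elements are called *items*. As in the designs of Kautz and Singleton [10], we use the fact that two items agree at no more than $44$ points.

Give the items distinct addresses $q_i\in[\lceil p^{1/8}\rceil]^{360}$. Fix an item $i_0$ and put

$$\mathcal C=\Big\{\xi\in\mathbb R_+^I:\ \xi_{i_0}=1,\ \sum_i\xi_i\le R+1\Big\}.$$

A *source* is a triple $j=(h,\beta,\beta')\in\mathbb F_p^3$. It defines a linear map into $\mathbb R^{362}\subseteq\mathbb R^D$ by

$$Y_j\xi=\Big(\sum_{i(h)=\beta}\xi_i,\ \ \sum_{i(h)=\beta}\xi_iq_i,\ \ \sum_{i(h)=\beta}2\|q_i\|^2\xi_i+\sum_{i(h)=\beta'}\xi_i\Big).$$

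Write $y^0,y^1,y^2$ for these three groups of coordinates of $y\in\mathbb R^D$, and set

$$\ell_i(y)=(1-2\|q_i\|^2)y^0+4\langle q_i,y^1\rangle-y^2.$$

For large $p$ we have $\|\ell_i\|\le p$. Moreover,

$$\ell_i(Y_j\xi)=\sum_{i'(h)=\beta}(1-2\|q_i-q_{i'}\|^2)\xi_{i'}-\sum_{i'(h)=\beta'}\xi_{i'}. \tag{3.3}$$

For $\theta\in[\vartheta,2\vartheta]$ define

$$Z_{j,i,\theta}=\{y:\ \ell_i(y)>\theta,\ \operatorname{dist}(y,Y_j\mathcal C)\le\theta/(2p)\}.$$

If $i\ne i'$, then (3.3) gives $\ell_i+\ell_{i'}\le0$ on $Y_j\mathcal C$. Hence $\ell_{i'}<0$ on $Z_{j,i,\theta}$, and

$$\operatorname{dist}(Z_{j,i,\theta},Z_{j,i',\theta'})\ge\vartheta/p. \tag{3.4}$$

Let $n_{j,i,\theta}$ be the smoothing at radius $\delta$ of $(\ell_i-\theta)\mathbf 1_{Z_{j,i,\theta}}$. Within distance $\vartheta/(4p)$ of $Y_j\mathcal C$ it equals the smoothing of $(\ell_i-\theta)_+$. On this neighborhood it is therefore convex, it is at least $(\ell_i-\theta)_+$, and it vanishes where $\ell_i\le0$.

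A point $y$ is *regular* for $(j,i,\theta)$ if

$$|\ell_i(y)-\theta|>2p\delta\qquad\text{and}\qquad|\operatorname{dist}(y,Y_j\mathcal C)-\theta/(2p)|>2\delta. \tag{3.5}$$

On the ball of radius $\delta$ around a regular point $y$, the function $n_{j,i,\theta}$ equals $\ell_i-\theta$ if $y\in Z_{j,i,\theta}$, and vanishes otherwise.

Choose items $i_1,\dots,i_R$ and thresholds $\theta_0,\dots,\theta_{R-1}\in[\vartheta,2\vartheta]$ independently and uniformly. For $0\le t<R$, *link $t$* consists of the $p$ functions

$$n_{j,i_t,\theta_t},\qquad j=(h,i_t(h),i_{t+1}(h)),\quad h\in\mathbb F_p .$$

### 3.3. The network

Label the sources by words in $[b]^L$, and put $Y_j=0$ for unused words. Every vertex $v$ will *hold* a linear function $E_v\xi\in\mathcal H_v$. Every edge $e=vv'$ will express a linear identity $G_{e,v}E_v=G_{e,v'}E_{v'}$. There are four kinds of vertices.

- **Item vertices.** For each item $i$, one vertex holds $\xi_i$.
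- **Summation vertices.** Each $Y_j\xi$, and also $\sum_i\xi_i$, is computed along a path with one vertex per item. The vertex for item $i$ holds $\xi_i$ and the partial sum over the preceding items. One edge identifies its $\xi_i$ with that of the item vertex. Another passes on the updated sum.
- **Gates.** For $l\in[L]$, the gates of level $l$ are the pairs $(w,\omega)\in[b]^{L-l}\times[T]^{l-1}$. A gate holds $b$ vectors in $\mathbb R^D$. At level one its $a$-th vector is $Y_{wa}\xi$. At higher levels the $a$-th vector of $(w,\omega u)$ is $J_u$ applied to the content of $(wa,\omega)$. Each of these identities is an edge.
- **Terminals.** The terminal $\omega u\in[T]^L$ holds $J_u$ applied to the content of the gate $(\varnothing,\omega)$, and is joined to that gate.

The *tree of the source $j$* consists of the gates $(w,\omega)$ for which $w$ is a prefix of $j$, together with all terminals. It is a complete $T$-ary tree of depth $L$, whose root $o$ is a gate of level one. We denote the $u$-th child of $g$ by $gu$. Let $\Pi_g$ be the coordinate projection onto the vector which $g$ receives from its parent, or from the source if $g=o$. At a terminal, $\Pi_g$ is the identity. The edge from $g$ to $gu$ expresses $J_ux_g=\Pi_{gu}x_{gu}$.

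Next we replace vertices by paths of *copies*, joined by edges expressing equality. A terminal gets $P$ copies. A gate of level $l$ gets $PT(T/b)^{L-l}$ copies, so that every level has $PT^L$ vertices. An item vertex gets $M+1$ copies. The original edges at a vertex are attached to distinct copies, so all degrees are at most three.

By (3.2) there are at most $(L+2)PT^L\le m$ vertices. We add copies of the item vertex $i_0$ until there are exactly $m$. For $c'\in[P]$, the $c'$-th copies of all terminals form a *sheet*.

Define the violations

$$\varepsilon_v(x)=\operatorname{dist}(x_v,E_v\mathcal C),\qquad\varepsilon_e(x)=\|G_{e,v}x_v-G_{e,v'}x_{v'}\| .$$

From now on $a$ ranges over vertices and edges, and $E=(E_v)_v$. We have $\|E_v\xi\|\le\rho/2$ on $\mathcal C$. There is also a moderate $\Gamma$ such that

$$\operatorname{dist}(x,E\mathcal C)^2\le\Gamma\sum_a\varepsilon_a(x)^2. \tag{3.6}$$

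To see this, read a vector $\xi(x)\in\mathbb R^I$ from the first copies of the item vertices. Errors accumulate additively along paths, and each of the $L$ levels multiplies them by at most $bK$. Thus $\|x-E\xi(x)\|$ is at most a moderate multiple of $\max_a\varepsilon_a(x)$. The item vertices and the path computing $\sum_i\xi_i$ then give a bound of the same kind for the violation of the constraints of $\mathcal C$ by $\xi(x)$. Clipping negative coordinates, setting the coordinate $i_0$ to one and rescaling the others yields (3.6).

### 3.4. The objective

Place each function $n_{j,i,\theta}$ of each link, in the form $W_1\,n_{j,i,\theta}\circ\Pi_o$, at the first copy of the root of the tree of $j$. Here $W_1=(m\rho^2+1)/\vartheta$. Let $n_v$ be the sum of the functions placed at $v$.

Every edge $e$ receives an independent random *mask* on the target space of its maps $G_{e,v}$:

$$\alpha_e=W_2\sum_k(1+\|k\|)^{-\nu}\zeta_{e,k}\,\mathrm e_k .$$

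The $\zeta_{e,k}$ are independent standard normal variables. The functions $\mathrm e_k$ form the real orthonormal Fourier basis of a centered cube with normalized measure. This cube has moderate side length and contains twice a ball which contains all $G_{e,v}x_v$ with $\|x_v\|\le3\rho$. The moderate number $W_2$ will be fixed in Lemma 4.3.

We use two properties of the masks.

- **(M1)** With probability at least $0.9$, all $\|\alpha_e\|_{C^3}$ are below a fixed moderate bound. This follows from $\nu=bD+4$, termwise differentiation and Markov's inequality.
- **(M2)** On the ball just mentioned, any function of moderate $C^\nu$ norm can be added to $\alpha_e$ by shifting $(\zeta_{e,k})_k$ by a vector whose $\ell^2$ norm is at most $1/W_2$ times a moderate number independent of $W_2$. To see this, multiply the function by a cutoff and use Parseval's identity.

Let $\chi$ be a cutoff of moderate $C^2$ norm which equals one on the ball of radius $\rho$ and vanishes outside the ball of radius $2\rho$. Let $\psi(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-1/2$ for $t\ge1$. With $x_e=(x_v,x_{v'})$ and a further constant $W_3$, define

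$$f_a^0=\|x_a\|^2+W_3\varepsilon_a^2+W_3\,\psi\big(W_3\varepsilon_a^2+2\|x_a\|^2/\rho^2-1\big).$$

Orient each edge $e=vv'$ arbitrarily and set

$$f_v=f_v^0+\chi(x_v)n_v(x_v),$$
$$f_e=f_e^0+\chi(x_v)\alpha_e(G_{e,v}x_v)-\chi(x_{v'})\alpha_e(G_{e,v'}x_{v'}).$$

Their sum can be written as

$$F(x)=\sum_af_a^0(x_a)+\sum_v\chi(x_v)\varphi_v(x_v),\qquad\varphi_v=n_v+\sum_{e\ni v}\pm\,\alpha_e\circ G_{e,v}. \tag{3.7}$$

The first sum is deterministic. On $E\mathcal C$ the masks cancel.

**Lemma 3.2.** *For every moderate $W_2$ there is a moderate $W_3$ such that the following statements hold on the event in* (M1).

(i) *All $f_a$ are convex and $F$ is $1$-strongly convex. The Lipschitz constants of the $\nabla f_a$, the norms $\|\nabla f_a(0)\|$ and the norm of the minimizer $\bar x$ have a fixed moderate bound.*

(ii) *If $\|\hat x-\bar x\|\le1/8$, then*

$$\|\xi(\hat x)\|\le R+2\qquad\text{and}\qquad\xi(\hat x)_{i_R}\ge1/4. \tag{3.8}$$

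*Proof.* The functions $f_a-f_a^0$ have moderate $C^2$ norms, independently of $W_3$. The three terms of $f_a^0$ are convex. Their gradients have moderate Lipschitz constants, because $\psi$ is affine outside $[0,1]$ and $\|x_a\|\le\rho$ wherever its argument is at most one. Their gradients at the origin are moderate as well. For convexity it suffices to check the Hessian almost everywhere.

Where the argument of $\psi$ exceeds one, the last term of $f_a^0$ has Hessian at least $4W_3\rho^{-2}\mathrm{Id}$. For large $W_3$ this dominates the Hessian of $f_a-f_a^0$.

Elsewhere the cutoffs equal one and $\varepsilon_a\le\sqrt{2/W_3}$. At a vertex, $n_v$ is then locally convex, provided that $\sqrt{2/W_3}<\vartheta/(4p)$. At an edge, take a direction $h=(h_v,h_{v'})$ and put $t=\|G_{e,v}h_v-G_{e,v'}h_{v'}\|$. By (M1), the second derivative of the difference of the two mask terms is at least

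$$-A\big(\varepsilon_e\|h\|^2+t\|h\|\big),$$

where $A$ is moderate and independent of $W_3$. The first two terms of $f_e^0$ contribute $2\|h\|^2+2W_3t^2$, which is enough when $W_3\ge2A^2$. Thus all $f_e$ and all $f_v-\|\cdot\|^2$ are convex.

Let $\xi^\circ\in\mathcal C$ be the indicator vector of $\{i_0,\dots,i_R\}$. By (3.3) all link functions vanish at $E\xi^\circ$, so $F(\bar x)\le F(E\xi^\circ)\le m\rho^2$.

Let $\Psi$ be the second sum in (3.7). It has a moderate Lipschitz constant $A'$ independent of $W_3$, and it is nonnegative on $E\mathcal C$. Let $E\xi$ be the point of $E\mathcal C$ nearest to $\bar x$, at distance $r$. By (3.6),

$$W_3r^2/\Gamma-A'r+\Psi(E\xi)\le m\rho^2 .$$

A sufficiently large moderate $W_3$ therefore gives $r\le1/8$ and $\Psi(E\xi)\le m\rho^2+1$. In particular $\|\bar x\|$ is moderate, which completes (i).

By the choice of $W_1$, every link function is at most $\vartheta$ at $Y_j\xi$. Hence $\ell_{i_t}(Y_j\xi)\le3\vartheta$ for all sources $j$ of link $t$. Average (3.3) over $h\in\mathbb F_p$. Distinct items agree for at most $44$ values of $h$, so

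$$\xi_{i_t}-\xi_{i_{t+1}}\le3\vartheta+O\big(p^{1/4}(R+1)/p\big)\le\frac1{2R}.$$

Summing over $t$ gives $\xi_{i_R}\ge1/2$. Since $\|\xi(\hat x)-\xi\|\le1/4$, we obtain (3.8). ∎

## 4. Proof of the Lower Bound

By (3.7), the value $B_v(x)$ is determined by $x$ and by the jet of $\varphi_v$ at $x_v$. We give the method this jet if $\|x_v\|\le2\rho$. Other queries reveal nothing, and we leave them out of all sets of query points below.

We will reproduce the effect of a link by changing the masks. The next definition describes the dual obstruction to doing so. Fix a source $j$ and a number $\Lambda$. Suppose that every terminal $g$ is given a *list* $X_g$ of at most $Q$ points of norm at most $2\rho$.

**Definition 4.1.** A *certificate* for the item $i$ consists of:

- a threshold $\theta\in[\vartheta,2\vartheta]$;
- a subtree $\mathcal T$ of the tree of $j$ which contains the root and in which every gate has at least $T/100$ children;
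- for each gate $g\in\mathcal T$, a set $X_g$ of at most $Q$ points of norm at most $2\rho$, such that all points of $\Pi_oX_o$ are regular for $(j,i,\theta)$;
- for each $g\in\mathcal T$, a linear functional $\sigma_g$ of the jets at the points of $X_g$.

These must satisfy

$$\sigma_o(n_{j,i,\theta}\circ\Pi_o)=1,\qquad|\sigma_g(\alpha\circ J_u)-\sigma_{gu}(\alpha\circ\Pi_{gu})|\le\|\alpha\|_{C^\nu}/\Lambda \tag{4.1}$$

for all $gu\in\mathcal T$ and all $\alpha\in C^\nu(\mathbb R^D)$ of finite norm.

Certificates for different items may use different subtrees and different points at the gates. They share only the terminal lists.

**Lemma 4.2.** *There is a moderate $\Lambda$, independent of $j$ and of the lists, such that at most $400^L\max_g|X_g|$ items have a certificate. The maximum is taken over the terminals.*

*Proof.* Fix one certificate for each item which has one, and assume that there is at least one such item. Write

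$$\sigma_g(f)=\sum_{z\in X_g}\big(c_zf(z)+\langle v_z,\nabla f(z)\rangle\big).$$

The *mass* of $A\subseteq X_g$ is $\mu(A)=\sum_{z\in A}(c_z,\,c_zz+v_z)$. It describes the action on affine functions of the part of $\sigma_g$ carried by $A$. For a linear map $J$ we write $\hat J(c,v)=(c,Jv)$.

A *$k$-cluster* is a $\Theta^{-k}$-component of the set $X_g$ of one certificate. Its diameter is at most $Q\Theta^{-k}$. It is *heavy* if its mass has norm at least $\Theta^{-k}$, and its points are then called *$k$-heavy*. Since $\Theta\ge Q$, every heavy $k$-cluster contains a heavy $(k+1)$-cluster.

Let $U_k(g)$ be the largest number of $k$-heavy points with mutual distances at least $\Theta^{1-k}$, taken from all certificates whose subtree contains $g$. The preceding observations give

$$U_k(g)\le U_{k+1}(g)\le|I|Q\le N .$$

*Step 1: the root.* By regularity, the points $z\in X_o$ with $\Pi_oz\in Z_{j,i,\theta}$ form a union of $k_0$-clusters. By the equality in (4.1), their total mass has norm at least $1/(p+1)$. Hence one of these clusters is heavy. By (3.4), $U_{k_0}(o)$ is at least the number of certificates.

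*Step 2: a stable scale.* Let $g$ be a gate with $U_k(g)\ge1$. After increasing $k$ by at most $\log_{3/2}N$, we may assume that $U_{k+1}(g)\le\frac32U_k(g)$. We will show that some child satisfies

$$U_{k+1}(gu)\ge U_k(g)/400. \tag{4.2}$$

We apply this argument $L$ times, starting from $k_0$, so all indices stay at most $k_*$.

Put $r=\Theta^{-k}$ and $\Delta=\Theta r/4$. Take a set realizing $U_k(g)$, and replace each of its points by a $(k+1)$-heavy point of the same $k$-cluster. The resulting set $S$ has mutual distances at least $2\Delta$. Each $z\in S$ comes with a certificate and with a heavy $k$-cluster $A_z\ni z$ of that certificate.

Extend $S$ to an inclusion-maximal set $S'$ of $(k+1)$-heavy points with mutual distances at least $r$. Then $|S'|\le\frac32|S|$, and every $(k+1)$-heavy point lies within distance $r$ of $S'$. Call $z\in S$ *isolated* if all other points of $S'$ are at distance at least $\Delta$ from it. A point of $S'\setminus S$ destroys the isolation of at most one point. Hence at least $|S|/2$ points are isolated.

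*Step 3: choosing the child.* Apply Lemma 2.2 to $S'$ and $\Delta$. For an isolated point $z$, call $u$ *suitable* if:

(a) $gu$ belongs to the subtree of the certificate of $z$;

(b) $u\in G(z)$;

(c) $\|\hat J_u\mu(A_z)\|\ge r/K$;

(d) $\|J_u(z-z')\|\ge\Delta/(2K)$ for all $z'\in S'\setminus\{z\}$.

Condition (a) holds for at least $T/100$ indices. By (3.1), condition (b) fails for at most $T/1200$ indices. Condition (c) fails for at most $2T/1200$ indices, by Lemma 2.2 applied to the origin and a unit vector.

If (b) holds and (d) fails because of $z'$, then $u\notin G(z')$. A given pair $(z',u)$ can do this to at most one $z$, since two such points would contradict (2.1). The number of suitable pairs $(z,u)$ is therefore at least

$$\frac{|S|}2\Big(\frac T{100}-\frac{3T}{1200}\Big)-\frac{3|S|}2\cdot\frac T{1200}=\frac{T|S|}{400}.$$

Fix an index $u$ which is suitable for at least $|S|/400$ points.

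*Step 4: transferring the mass.* Take one of these points $z$, and work in its certificate. Let $C_z$ be the $Kr$-component of $J_uz$ in the set $J_uX_g\cup\Pi_{gu}X_{gu}$. Its diameter is at most $2QKr$. Let $A'\subseteq X_g$ and $A''\subseteq X_{gu}$ be its preimages under $J_u$ and $\Pi_{gu}$. Both are unions of $k$-clusters, and $A_z\subseteq A'$.

The set $A'\setminus A_z$ contains no $(k+1)$-heavy point. Indeed, such a point would lie within distance $r$ of some $z'\in S'$. If $z'=z$, it would belong to $A_z$. If $z'\ne z$, then by (d) its image would be at distance at least $\Delta/(2K)-Kr>2QKr$ from $J_uz$. Consequently, by (c),

$$\|\hat J_u\mu(A')\|\ge\frac rK-\frac{KQr}\Theta=\frac{0.99\,r}K .$$

Apply (4.1) to the product of two functions. The first is an arbitrary affine function whose coefficient vector has norm one. The second is the smoothing at radius $r/4$ of the indicator of the $r/2$-neighborhood of $C_z$. It equals one near $C_z$ and zero near the other points of $J_uX_g\cup\Pi_{gu}X_{gu}$.

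These products have moderate $C^\nu$ norms, because $r\ge\Theta^{-k_*}$. A sufficiently large moderate $\Lambda$ therefore ensures that

$$\|\hat J_u\mu(A')-\hat\Pi_{gu}\mu(A'')\|\le r/(2K).$$

It follows that $\|\mu(A'')\|\ge r/(4K)$. Thus $A''$ contains a heavy $(k+1)$-cluster.

For two different points $z$, the images $J_uz$ are at distance at least $\Delta/K=25QKr$, by (b). The heavy clusters just found are therefore at mutual distances at least $r$. This proves (4.2).

After $L$ applications of (4.2) we reach a terminal. All heavy points there belong to its list, and the assertion follows. ∎

We now divide the run of the method into $R$ stages of

$$\tau=\lfloor0.99^LPT^L/10\rfloor$$

queries each. Since $0.99^L\ge p^{-0.05}$ and $PT^L\ge m/(2L+4)$, for large $m$ we have

$$R\tau\ge mp^{1/16}. \tag{4.3}$$

After $t$ stages, each sheet defines terminal lists, namely the points at which its vertices have been queried. A list with more than $Q$ points is replaced by the empty list. An item is *stale after $t$ stages* if, for more than $P/3$ sheets, it has a certificate for some source. Certificates are described by finitely many real parameters subject to Borel conditions, so staleness is universally measurable.

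By Lemma 4.2 and (3.2), the number of stale items is at most

$$3p^3\cdot400^LQ\le3p^3M^9Q\le3p^{44}. \tag{4.4}$$

Initially all lists are empty, so no item is stale.

**Lemma 4.3.** *There is a moderate $W_2$ with the following property. Let $0\le t<R$, and consider any sequence of $(t+1)\tau$ queries. Assume that $i_t$ is not stale after $t$ stages. Assume also that, for each source $j$ of link $t$ and each query point $z$ at a copy of the root of its tree, $\Pi_oz$ is regular for $(j,i_t,\theta_t)$. Then a shift of $(\zeta_{e,k})$ of norm at most $1/p$ changes the answers to all these queries exactly as adding link $t$ does.*

*Proof.* By counting, there is a sheet for which $i_t$ has no certificate, which receives at most $3\tau/P$ queries in the last stage, and which receives at most $3R\tau/P$ queries in total. Fix such a sheet and a source $j$ of link $t$.

Call a terminal *blocked* if its copy in this sheet is queried in the last stage, or more than $Q$ times in total. Call a gate *blocked* if each of its copies is queried more than $Q$ times.

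Put $\epsilon=\tau/(PT^L)$. The fraction of blocked terminals is at most $3\epsilon+3R\epsilon/Q\le6\epsilon$. At each level, the gates of the tree of $j$ have at least $PT^L/M$ copies altogether. Hence the fractions of blocked gates at the levels of this tree add up to at most $R\tau M/(QPT^L)=\epsilon$. A uniformly random path from the root to a terminal therefore meets a blocked vertex with probability at most $7\epsilon<0.99^L$.

Working upwards from the terminals, call a vertex *dead* if it is blocked, or if it is a gate with fewer than $T/100$ children which are not dead. By induction, a random path from a dead vertex of height $h$ meets a blocked vertex with probability at least $0.99^h$. Thus the root is not dead. We obtain a subtree $\mathcal T$ as in Definition 4.1 which contains no blocked vertex.

For each gate of $\mathcal T$ choose a copy with at most $Q$ queries. For each terminal of $\mathcal T$ choose its copy in the fixed sheet. Let $X_g$ be the set of query points at the chosen copy. At a terminal this is exactly the list after $t$ stages.

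Put $\beta_o=n_{j,i_t,\theta_t}$. We claim that there are functions $\beta_g$, $g\in\mathcal T\setminus\{o\}$, with $\|\beta_g\|_{C^\nu}\le\Lambda$, such that each function

$$\beta_g\circ\Pi_g-\sum_{gu\in\mathcal T}\beta_{gu}\circ J_u,\qquad g\in\mathcal T, \tag{4.5}$$

has zero jet at all points of $X_g$.

Indeed, the jets contributed by the admissible functions $\beta_g$, $g\ne o$, form a symmetric convex set in a finite-dimensional space. Suppose that the jet vector contributed by $\beta_o$ lies outside this set. By separation, some linear functional equals one at that vector and has modulus at most one on the set. Its components satisfy (4.1). They form a certificate for $i_t$, contrary to the choice of the sheet. This proves the claim.

Changing the mask on the edge from $g$ to $gu$ by $\pm W_1\beta_{gu}$ subtracts $W_1\beta_{gu}\circ J_u$ at a copy of $g$ and adds $W_1\beta_{gu}\circ\Pi_{gu}$ at a copy of $gu$. Changing masks along a path of copies moves any function from one copy to another. By these two operations we turn $W_1\beta_o\circ\Pi_o$ into $W_1$ times the functions (4.5), placed at the chosen copies. The result has zero jet at every query.

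The opposite changes of the masks therefore reproduce the effect of $W_1\beta_o\circ\Pi_o$ on all answers. Add these changes over the $p$ sources of link $t$. Their $C^\nu$ norms are moderate and independent of $W_2$. By (M2), a sufficiently large moderate $W_2$ makes the norm of the total shift at most $1/p$. ∎

*Proof of Theorem 3.1.* Choose $W_2$ by Lemma 4.3 and then $W_3$ by Lemma 3.2. Consider a method which makes at most $R\tau$ queries. We may assume that it makes exactly $R\tau$. We fix its seed, since the estimates below do not depend on it.

Let experiment $t$ be the run in which only the links $0,\dots,t-1$ are present. Let $\gamma_t$ be the total variation distance between experiments $t$ and $t+1$ for the joint law of all items, all thresholds and the first $(t+1)\tau$ answers. Put $\gamma_{-1}=0$. We estimate the probability, in experiment $t$, that an assumption of Lemma 4.3 fails.

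The item $i_0$ is initially not stale. For $t\ge1$, the transcript of experiment $t-1$ is independent of $i_t$. By (4.4), the probability in experiment $t$ that $i_t$ is stale after $t$ stages is thus at most $\gamma_{t-1}+3/p$.

In experiment $t$, the threshold $\theta_t$ is independent of the items and of the transcript. For one query and one source, (3.5) excludes a set of thresholds of length at most $12p\delta$. There are at most $Rm$ queries and $p$ sources in the link. Hence regularity fails with probability at most $12Rmp^2\delta/\vartheta\le1/p$.

Apply Lemma 2.1 conditionally on the items and the thresholds. Together with Lemma 4.3 it gives

$$\gamma_t\le\gamma_{t-1}+\frac3p+\frac1p+\frac1{2p},\qquad\text{hence}\qquad\gamma_{R-1}\le\frac{5R}p .$$

In experiment $R-1$ the output is independent of $i_R$. A vector of norm at most $R+2$ has at most $16(R+2)^2$ coordinates which are at least $1/4$. In experiment $R$, the output therefore satisfies (3.8) with probability at most

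$$\frac{5R}p+\frac{16(R+2)^2}{p^{45}}=o(1). \tag{4.6}$$

Finally, let $\lambda\ge1$ be the moderate bound on $\|\bar x\|$ from Lemma 3.2. Choose $C$ so that $\kappa$ exceeds $8\lambda$ and all the other bounds in that lemma. On the event in (M1), the function $\lambda^{-2}F(\lambda\,\cdot)$ is an instance of Problem 1.1. Solving it locates $\bar x$ within $1/8$.

A method as in the theorem with $n\le R\tau$ would thus achieve (3.8) with probability at least $0.45$. This contradicts (4.6). By (4.3) we conclude that $n\ge mp^{1/16}$, which gives both assertions with $c=c_0/16$. ∎

## 5. Applications to Convex Minimization Problems

Problem 1.1 is also the problem of minimizing $F$. Theorem 3.1 therefore separates two ways of accessing the same objective. A *summand query* returns the value and the gradient of one function $f_v$ or $f_e$.

We use the following result [5, Theorem 1.2]. Consider a sum of convex $\Lambda'$-Lipschitz functions, the $i$-th of which depends on $d_i$ coordinates, and suppose that it has a minimizer in the unit ball. Then $O(d'\log(d'/\varepsilon))$ queries to the summands yield a point with objective error at most $\varepsilon\Lambda'$, where $d'=\sum_id_i$.

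**Corollary 5.1.** *Let $m$ be large, $d=\lceil(\log m)^3\rceil$ and $\kappa=\exp((\log m)^C)$, with $c,C$ as in Theorem 3.1. Then Problem 1.1 can be solved with $m(\log m)^{O(1)}$ summand queries, whereas it requires $m^{1+c}$ evaluations of the partial gradients $B_v$.*

*Proof.* Normalize each summand $f$ so that $f(0)=0$, and replace it by

$$\tilde f(x)=t\big(f(x/t)+2\kappa\big)-2\kappa,\qquad t=\max\{1,\|x\|/2\}.$$

The right-hand side is jointly convex in $(x,t)$ and nondecreasing in $t$ for $t\ge\max\{1,\|x\|/2\}$. Hence $\tilde f$ is convex. It is $O(\kappa)$-Lipschitz continuous, it equals $f$ on the ball of radius two, and it can be evaluated with one summand query.

The new sum equals $F$ on the unit ball around $\bar x$. By convexity, an objective error below $1/(2\kappa^2)$ implies distance at most $1/\kappa$ from $\bar x$. Since $d'\le4md$, the cited result gives $O(md\log(md\kappa))$ queries. The lower bound is Theorem 3.1(i). ∎

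**Remark 5.2.** Each $B_v$ is the sum of at most four partial gradients of summands. Thus the existence of a decomposition into local convex pieces does not suffice for nearly linear complexity when only these sums are observed. Since Problem 1.1 is a special case of (1.1), the lower bounds apply to every method for (1.1) which accesses the coupling through forward evaluations. This includes greedy and randomized activation rules and methods with inner loops.

**Remark 5.3.** Splitting the blocks in Theorem 3.1(ii) into coordinates gives systems of $n$ scalar equations, each involving at most $2896$ unknowns. For some absolute $c'>0$, these require $n\exp(c'\sqrt{\log n})$ scalar evaluations, again with quasi-polynomial condition number and inverse accuracy.

**Remark 5.4.** The constants have not been optimized, and the bounds are not claimed to be sharp. Cutting-plane methods solve Problem 1.1 with $O(m^2d\log(md\kappa))$ evaluations, so in the setting of Corollary 5.1 the optimal exponent of $m$ lies between $1+c$ and $2$. The proof does not decide whether $m^{1+c}$ evaluations are necessary for bounded $d$, or for $\kappa$ polynomial in $m$.

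## References

1. H. Attouch, L. M. Briceño-Arias and P. L. Combettes, A parallel splitting method for coupled monotone inclusions, *SIAM Journal on Control and Optimization*, **48(5)** (2010), 3246-3270.
2. R. I. Boţ, E. R. Csetnek and E. Nagy, Solving systems of monotone inclusions via primal-dual splitting techniques, *Taiwanese Journal of Mathematics*, **17(6)** (2013), 1983-2009.
3. P. L. Combettes, Systems of structured monotone inclusions: duality, algorithms, and applications, *SIAM Journal on Optimization*, **23(4)** (2013), 2420-2447.
4. J. Diakonikolas, *A block coordinate and variance-reduced method for generalized variational inequalities of Minty type*, arXiv:2411.00979, 2024.
5. S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, arXiv:2208.03811, 2022.
6. S. Gade and N. H. Vaidya, *Private optimization on networks*, Proceedings of the American Control Conference, 2018.
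7. M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, Proceedings of STOC, 2024, arXiv:2403.19146.
8. V. Guruswami, C. Umans and S. Vadhan, Unbalanced expanders and randomness extractors from Parvaresh-Vardy codes, *Journal of the ACM*, **56(4)** (2009), Article 20.
9. I. Kalev and A. Ta-Shma, *Unbalanced expanders from multiplicity codes*, Proceedings of APPROX/RANDOM, 2022.
10. W. H. Kautz and R. C. Singleton, Nonrandom binary superimposed codes, *IEEE Transactions on Information Theory*, **10(4)** (1964), 363-377.
11. J. Matoušek, A. Přívětivý and P. Škovroň, How many points can be reconstructed from $k$ projections?, *SIAM Journal on Discrete Mathematics*, **22(4)** (2008), 1605-1623.
12. A. Nemirovski, S. Onn and U. G. Rothblum, Accuracy certificates for computational problems with convex structure, *Mathematics of Operations Research*, **35(1)** (2010), 52-78.
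13. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
14. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, arXiv:1605.08003, 2016.
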